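# Counting Best Responses and Complementarity Constraints in Trilevel Energy Demand-Side Management

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aussel, Brotcorne, Lepaul and von Niederhäusern reduced a trilevel electricity pricing model to a single-level program with a number of complementarity constraints proportional to the number of consumers. We determine how far this number can be decreased in the competitive case of their revisited optimistic model, among programs that are convex apart from these constraints.

For $n+1$ time slots and one aggregator serving $I$ end users, we construct instances with linear costs that have exactly $(I+1)^n$ optimal tariffs. A reformulation from which all optimal purchases can be recovered continuously thus needs $n\log_2(I+1)$ complementarity constraints. Conversely, $n\log_2 I+O(n\log(1+\min\{n,I\}))$ constraints per aggregator suffice, and local agents need none. The problem is NP-hard with a single end user. With piecewise linear costs, the resulting running time $(I+1)^{O(n)}$ for one aggregator is optimal under the exponential time hypothesis, up to polynomial factors and the constant in the exponent.

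*Keywords:* OR in energy, Demand-side management, Trilevel programming, Complementarity constraints, Lower bounds

*MSC:* 90C33, 90C26, 90C60, 90C90

## 1. Introduction

Time-dependent prices allow an electricity supplier to move consumption towards the hours at which production is cheap. Small consumers are often reached through aggregators, which pay them rewards for shifting their load, see Gkatzikis et al. (2013). The supplier must then anticipate two successive reactions, and pricing becomes a trilevel problem.

Aussel et al. (2020) introduced such a model, called (TDSM), with local agents, aggregators and end users. They eliminate first the lowest level and then the energy exchanges at the intermediate level. The outcome is their *revisited optimistic* formulation, a mathematical program with complementarity constraints (MPCC) whose size is linear, instead of quadratic, in the number of actors. They compute local solutions and leave global methods open. We ask how many of the remaining complementarity constraints can be removed. This number governs global optimization, since a program that is convex apart from $k$ such constraints splits into $2^k$ convex programs.

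Related pricing models have been studied from several angles. Kovács (2018) proves NP-hardness of tariff optimization with many linear consumers. Jacquet et al. (2024) describe a regularized contract choice model by a polyhedral subdivision of the price space and prove APX-hardness. Sugishita & Carvalho (2025) show that general bilevel pricing is hard even with a single price. On the positive side, Shomalzadeh et al. (2021) give a convex equivalent of a bilevel problem with personalized prices. For flexible clients facing a common tariff, the recent exact mixed-integer formulation of Bulaich Mehamdi et al. (2026) uses the optimality conditions of every client. Bounds on the number of integer variables in formulations are studied in Vielma & Nemhauser (2011), Cevallos et al. (2018) and Lubin et al. (2022). To our knowledge, neither a lower bound nor a sublinear upper bound was known for (TDSM).

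We settle the question up to an absolute constant, in the competitive case and for the exact convex reformulations defined in Subsection 2.4. If there are $n+1$ time slots and aggregator $a$ has $I_a$ end users, the worst-case number of complementarity constraints required is

$$\Theta\Big(n\sum_{a}\log (I_a+1)\Big),$$

whatever the number of local agents. The leading constant is also determined when $\log I_a$ is large compared with $\log(n+1)$.

The main contribution is the example behind the lower bound. The time slots are coupled, because each consumer has a fixed total demand. We exhibit instances for which a piecewise linear change of prices removes this coupling exactly, leaving $I+1$ equally profitable choices in each of $n$ slots. A variant shows that one end user suffices for NP-hardness, whereas any number of local agents yields a convex program.

Section 2 recalls the model, and Section 3 describes the response of an aggregator. The lower bounds are proved in Section 4 and the matching upper bound in Section 5.

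## 2. Problem formulation

We consider the revisited optimistic problem in the competitive form of Aussel et al. (2020, Subsection 5.1). The intermediate level actors (ILAs) buy all their energy from the supplier, and the competitor's prices act as upper bounds. The notation is as follows.

- The set of time slots is $H=\{0,\dots,n\}$, with $n\ge1$.
- The ILAs are the local agents $\ell\in\mathcal L$ and the aggregators $a\in\mathcal A$. Aggregator $a$ serves a set $\mathcal I_a$ of $I_a\ge1$ end users, and these sets are disjoint.
- A local agent or end user $x$ has base demands $b_x^h\ge0$, total demand $W_x=\sum_h b_x^h>0$, and inconvenience coefficients $v_x^h>0$.
- We put $w_x^h=1/(2v_x^h)$, $t_x^h=b_x^h/w_x^h$ and $\Delta_x=\{\mathbf d\ge0:\sum_h d^h=W_x\}$.
- We write $y_+=\max\{y,0\}$.

### 2.1. Local agents

At prices $\mathbf p_\ell$, local agent $\ell$ purchases $\mathbf e_\ell=\mathbf d_\ell$, the unique solution of

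$$(P_\ell)\qquad \min_{\mathbf d\in\Delta_\ell}\ \mathbf p_\ell\cdot\mathbf d+\sum_h v_\ell^h(d^h-b_\ell^h)^2 .$$

### 2.2. Aggregators and end users

Given rewards $\mathbf r_i\ge0$, end user $i$ chooses $\mathbf d_i\in\Delta_i$ to maximize $\mathbf r_i\cdot\mathbf d_i-\sum_h v_i^h(d_i^h-b_i^h)^2$. Aggregator $a$ purchases $\mathbf e_a=\sum_{i\in\mathcal I_a}\mathbf d_i$ and chooses the rewards to minimize $\sum_{i\in\mathcal I_a}(\mathbf p_a+\mathbf r_i)\cdot\mathbf d_i$.

As in Proposition 1 of Aussel et al. (2020), this amounts to one convex program per end user. Omitting the indices $a$ and $i$, it reads

$$(Q_i)\qquad\min_{\mathbf d\in\Delta_i,\ \lambda}\ \mathbf p\cdot\mathbf d+\sum_h\frac{d^h(d^h-b^h)}{w^h}+W\lambda
\quad\text{s.t.}\quad r^h:=\frac{d^h-b^h}{w^h}+\lambda\ge0\quad\forall h .$$

Indeed, at a feasible point the rewards $r^h$ induce $\mathbf d$ at the stated cost. Conversely, by the end user's optimality conditions, any rewards inducing $\mathbf d$ are at most $(d^h-b^h)/w^h+\lambda$ for some $\lambda$, with equality where $d^h>0$.

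For given $\mathbf d$, the best $\lambda$ is $\max_h(b^h-d^h)/w^h\ge0$, and the resulting objective is strictly convex. Hence $(Q_i)$ has a unique solution for every real vector $\mathbf p$.

### 2.3. Electricity supplier

The production costs $c^h$ are continuous, convex and increasing. With competitor's prices $\bar p_x^h\ge0$, the supplier solves

$$(P)\qquad\max_{0\le p_x^h\le\bar p_x^h}\ \sum_{x\in\mathcal L\cup\mathcal A}\mathbf p_x\cdot\mathbf e_x-\sum_h c^h\Big(\sum_{x\in\mathcal L\cup\mathcal A}e_x^h\Big).$$

An *optimal purchase profile* is a family $(\mathbf e_x)_x$ induced by an optimal tariff.

With a single ILA there are no exchanges, so the classical optimistic, revisited optimistic and semi-optimistic problems of Aussel et al. coincide. Our lower bounds for one aggregator apply to all three.

### 2.4. Single-level reformulations

A *convex MPCC with $k$ complementarity constraints* is a program

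$$\max\{f(\xi):\ \xi\in K,\ \ \alpha_j(\xi)\beta_j(\xi)=0,\ j=1,\dots,k\},$$

where $K$ is a convex set of any finite dimension, $f$ is concave, and $\alpha_j,\beta_j$ are real affine functions. A binary variable counts as one such constraint. The convexity requirement is what makes the count meaningful, since otherwise the products could be hidden in $K$.

The program is an *exact reformulation* of $(P)$ if it has the same optimal value and some continuous map sends its set of optimal solutions onto the set of optimal purchase profiles.

The MPCC of Aussel et al. has this form once its bilinear revenue is rewritten through (4) and (9) below. It has two complementarity constraints per end user and time slot, and one per local agent and time slot.

## 3. From prices to demands

The KKT conditions of $(Q_i)$ are necessary and sufficient. After scaling the multipliers, they consist of the linear system

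$$\begin{gathered}\sum_h d^h=\sum_h w^h\mu^h=W,\qquad r^h=\frac{d^h-b^h}{w^h}+\lambda,\\ p^h+\frac{2d^h-b^h}{w^h}=\nu+\mu^h+\rho^h,\qquad \mathbf d,\mathbf r,\boldsymbol\mu,\boldsymbol\rho\ge0,\end{gathered}\tag{1}$$

together with

$$\mu^hr^h=0,\qquad\rho^hd^h=0\qquad\forall h\in H.\tag{2}$$

**Lemma 1.** *Every solution of (1)–(2) satisfies*

$$d^h=w^h\max\Big\{0,\ t^h-\lambda,\ \frac{t^h+\nu-p^h}{2}\Big\},\tag{3}$$

$$\mathbf p\cdot\mathbf d=(\nu-\lambda)W+\sum_h\mu^hb^h-\sum_h\frac{d^h(2d^h-b^h)}{w^h}.\tag{4}$$

*Proof.* By (1), $d^h/w^h$ is at least each of the three terms in (3). If it exceeds the first two, then $\mu^h=\rho^h=0$ and it equals the third.

For (4), multiply the equation containing $p^h$ by $d^h$ and sum over $h$. By (2), $\rho^hd^h=0$ and $\mu^hd^h=\mu^h(b^h-\lambda w^h)$. □

In the next lemma, $\langle f\rangle=\sum_h w^hf^h/\sum_h w^h$ is the weighted mean associated with the end user.

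**Lemma 2.** *Let $p^h=\bar p-\delta^h$, where $\bar p$ is constant and $\delta^h\ge0$.*

*(a) The solution of $(Q_i)$ satisfies $d^h\le w^h\big(t^h+\tfrac12(\delta^h-t^h)_+\big)$ for all $h$.*

*(b) Let $\kappa$ be the unique solution of $\sum_h w^h(\kappa+t^h-\delta^h)_+=W$, and set*

$$r^h=\tfrac12(\delta^h-t^h-\kappa)_+,\qquad\lambda=\langle r\rangle,\qquad d^h=w^h(t^h+r^h-\lambda).$$

*Then $\kappa\ge0$, $\kappa+2\lambda=\langle\delta\rangle$ and $\sum_hd^h=W$. If $\mathbf d\ge0$, then $(\mathbf d,\lambda)$ solves $(Q_i)$.*

*Proof.* (a) Taking weighted means in (1) gives $\nu=\langle p\rangle-\langle\rho\rangle\le\bar p$. Since $\lambda\ge0$, the bound follows from (3).

(b) The sum defining $\kappa$ is continuous, unbounded, strictly increasing where positive, and at most $W$ at $\kappa=0$. So $\kappa$ exists, is unique and is nonnegative. The choice of $\lambda$ gives $\sum_hd^h=W$.

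Put $\mu^h=(\kappa+t^h-\delta^h)_+$. Then $\langle\mu\rangle=\langle t\rangle$ and $\mu^h-2r^h=\kappa+t^h-\delta^h$, whence $\kappa+2\lambda=\langle\delta\rangle$. If $\mathbf d\ge0$, conditions (1)–(2) hold with $\boldsymbol\rho=0$ and $\nu=\bar p-\kappa-2\lambda$. □

## 4. Lower bounds for reformulations of the trilevel model

### 4.1. Instances with many best responses

**Proposition 1.** *For all $n,I\ge1$, there is an instance of $(P)$ with one aggregator, $I$ end users, no local agent, linear costs and a constant competitor's price that has exactly $(I+1)^n$ optimal tariffs. They induce pairwise distinct purchases.*

*Consequently, for any numbers $I_a$ and any number of local agents, there is an instance all of whose exact reformulations have at least $n\sum_a\log_2(I_a+1)$ complementarity constraints.*

We first build a demand curve for one time slot with prescribed ties in profit. This adapts the equal-revenue curves familiar from pricing theory to the demands allowed by Lemma 2.

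**Lemma 3.** *Let $0=s_0<s_1<\dots<s_J$ with $J\ge1$, and let $C\ge\sqrt2\,s_J$. Put $Z_j=s_j/(C+s_j)$ and $\varepsilon=C-2s_J^2/C\ge0$. There are $\omega_1,\dots,\omega_J>0$ and $0<T_1<\dots<T_J<1$, given by rational expressions in the data, such that*

$$G(z)=\sum_{j=1}^J\omega_j\Big(T_j+\tfrac12(z-T_j)_+\Big)$$

*has the following properties.*

*(a) $G(Z_j)=C+s_j-\varepsilon$ for $j=0,\dots,J$.*

*(b) If $z\ge0$ and $0\le D\le G(z)$, then for some $j\in\{0,\dots,J\}$,*

$$(1-z)D\le C-\frac{(D-C-s_j)^2}{4C}.$$

*Proof of Lemma 3.* Write $x_j=C+s_j\le2C$. Set $\omega_1=2x_1^2/C$ and $T_1=Z_1^2$, and for $j\ge2$,

$$\omega_j=\frac{2(x_j^2-x_{j-1}^2)}{C},\qquad T_j=\frac{s_j+s_{j-1}}{2C+s_j+s_{j-1}}.$$

Then $Z_{j-1}<T_j<Z_j$ and $\omega_jT_j=2(s_j^2-s_{j-1}^2)/C$ for all $j\ge1$. In particular, $G(0)=C-\varepsilon$.

Define $F_0(z)=C$ and, for $j\ge1$,

$$F_j(z)=C+\frac{x_j^2z-s_j^2}{C}=2x_j-\frac{x_j^2(1-z)}{C}.$$

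We have $F_j(z)-F_{j-1}(z)=\omega_j(z-T_j)/2$. Hence $G=\max_jF_j-\varepsilon$, and at $Z_j$ the maximum is $F_j(Z_j)=x_j$. This proves (a).

In (b), $D\le F_j(z)$ for some $j$. If $j=0$, then $(1-z)D\le D\le C-(C-D)^2/C$. Otherwise $1-z\le C(2x_j-D)/x_j^2$, so

$$(1-z)D\le C-\frac{C(D-x_j)^2}{x_j^2}\le C-\frac{(D-x_j)^2}{4C}.\qquad\square$$

*Proof of Proposition 1.* Apply Lemma 3 with $J=I$, $s_j=j$ and $C=\sqrt2\,I$, so that $\varepsilon=0$. For $z\ge0$ we obtain

$$(1-z)G(z)\le C,\quad\text{with equality exactly for }z\in\{Z_0,\dots,Z_I\}.\tag{5}$$

Indeed, equality forces $G(z)=C+s_j$ for some $j$, and then $z=Z_j$.

Choose an integer $N\ge2n/T_1$. For $i=1,\dots,I$, define end user $i$ by

$$w_i^0=N\omega_i,\quad t_i^0=3,\qquad w_i^h=\omega_i,\quad t_i^h=t_i:=\frac{NT_i}{N+n}\quad(h\ge1).$$

Let $\bar p=3$, $c^0(y)=2y$ and $c^h(y)=y$ for $h\ge1$. In terms of the discounts $\delta^h=3-p^h\in[0,3]$ and of $W_{\rm tot}=\sum_iW_i$, the profit is

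$$W_{\rm tot}+\sum_{h\ge1}(1-\delta^h)e^h-\delta^0e^0.\tag{6}$$

In Lemma 2(b) we have $r_i^0=0$ and $\lambda_i\le 3n/(2(N+n))\le t_i<1$. The candidate demands are therefore nonnegative, and that lemma gives the response to every admissible tariff. Moreover $d_i^0\ge2N\omega_i$, and the equation for $\kappa_i$ becomes

$$N\kappa_i+\sum_{h\ge1}(\kappa_i+t_i-\delta^h)_+=N\delta^0+nt_i.\tag{7}$$

**Claim 1.** *Every optimal tariff has $\delta^0=0$.*

*Proof.* Replace $\delta^0>0$ by $0$. By (7), $\kappa_i$ decreases by at most $\delta^0$. Each $r_i^h$, and hence $\lambda_i$, increases by an amount in $[0,\delta^0/2]$. So $d_i^h$ changes by at most $\omega_i\delta^0/2$ for $h\ge1$.

Since $|1-\delta^h|\le2$, the contribution of user $i$ to the sum in (6) decreases by at most $n\omega_i\delta^0$. The supplier saves $\delta^0d_i^0\ge2N\omega_i\delta^0$, which is larger. This proves the claim.

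From now on $\delta^0=0$. Define the strictly increasing function

$$\Psi(y)=y+\frac1N\sum_{h\ge1}(y-\delta^h)_+,$$

and put $z^h=\Psi(\delta^h)$ for $h\ge1$.

**Claim 2.** *The map $\boldsymbol\delta\mapsto\mathbf z$ is a bijection of $\mathbb R_+^n$, and $\delta^h\le z^h$.*

*Proof.* The map commutes with permutations and preserves the order of the coordinates, including ties. On the cone $0\le\delta^1\le\dots\le\delta^n$, it is given by

$$z^1=\delta^1,\qquad z^{k+1}-z^k=(1+k/N)(\delta^{k+1}-\delta^k).$$

This is a bijection of that cone. The inequality follows from $\Psi(y)\ge y$, and the claim is proved.

**Claim 3.** *Number the slots so that $\delta^1\le\dots\le\delta^n$. Then the profit equals*

$$W_{\rm tot}+\sum_{k=1}^n\gamma_k(1-z^k)G(z^k),\qquad\gamma_k=\frac{N^2}{(N+k-1)(N+k)}.$$

*Proof.* For $f\in\mathbb R^n$, let $\tilde f^k=f^k+\frac1N\sum_{1\le j<k}(f^k-f^j)$. This is a weighted form of the Helmert transformation used in statistics. It fixes constant vectors and satisfies

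$$\sum_kf^kg^k-\frac{(\sum_kf^k)(\sum_kg^k)}{N+n}=\sum_k\gamma_k\tilde f^k\tilde g^k.\tag{8}$$

To verify (8) by induction, put $M=N+k-1$, $X=\sum_{j<k}f^j$ and $Y=\sum_{j<k}g^j$. Adding coordinate $k$ changes the left side by

$$f^kg^k-\frac{(X+f^k)(Y+g^k)}{M+1}+\frac{XY}{M}=\frac{(Mf^k-X)(Mg^k-Y)}{M(M+1)}=\gamma_k\tilde f^k\tilde g^k.$$

Since the discounts are sorted, $\tilde\delta^k=z^k$. Put $\tau_i=\kappa_i+t_i$. Equation (7) says that $\Psi(\tau_i)=T_i$, and we have $r_i^k=\frac12(\delta^k-\tau_i)_+$. If $\delta^k\le\tau_i$, then $\tilde r_i^k=0$ and $z^k\le T_i$. If $\delta^k>\tau_i$, then

$$2\tilde r_i^k=\delta^k-\tau_i+\frac1N\sum_{1\le j<k}\big(\delta^k-\max\{\tau_i,\delta^j\}\big)=\Psi(\delta^k)-\Psi(\tau_i).$$

In both cases $\tilde r_i^k=\frac12(z^k-T_i)_+$.

Now let $g^k=\sum_i\omega_i(T_i+r_i^k)$, so that $\tilde g^k=G(z^k)$. Lemma 2(b) and the definition of $t_i$ give

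$$e^k=g^k-\frac1{N+n}\sum_{h\ge1}g^h .$$

Applying (8) with $f^k=1-\delta^k$ turns (6) into the stated formula, which proves the claim.

The weights $\gamma_k$ are positive and independent of the tariff. By (5) and the three claims, the optimal tariffs are exactly the preimages of $\{Z_0,\dots,Z_I\}^n$. These are all admissible, since $0\le\delta^h\le z^h<1$.

They also induce distinct purchases. The last displayed equation determines $\mathbf g$ from $\mathbf e$. Since $g^k$ is nondecreasing along the sorted slots,

$$G(z^k)=g^k+\frac1N\sum_{h\ge1}(g^k-g^h)_+,$$

and this formula does not depend on the numbering. The values $G(Z_j)$ are distinct, so $\mathbf e$ determines $\mathbf z$ and hence the optimal tariff.

Finally, with linear costs $(P)$ separates over the ILAs. Using the construction for each aggregator gives at least $\prod_a(I_a+1)^n$ connected components of optimal purchase profiles. We conclude by the usual counting argument for binary formulations, see Lubin et al. (2022). The optimal set of a convex MPCC is a union of at most $2^k$ convex sets, so a continuous image of it has at most $2^k$ components. □

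The construction involves $\sqrt2$, but little is lost with rational data. For $I\ge2$, use Lemma 3 with $J=I-1$, $s_j=j$ and $C=2J$, and add an end user with $(\omega_I,T_I)=(\varepsilon,1)$. The new function $G$ equals $\max_jF_j$ on $[0,1]$, and $(1-z)G(z)\le0$ for $z\ge1$. The same proof gives a rational instance with exactly $I^n$ optimal tariffs.

### 4.2. Reformulations that only preserve the optimal value

Proposition 1 is unconditional, but it concerns reformulations that retain all optimal purchases. We now treat those that retain only the optimal value.

Subset Sum asks whether some subset of $m$ given positive integers sums to a target $B\ge1$. It is NP-complete. Under the exponential time hypothesis (ETH), there is $c_0>0$ such that it cannot be solved in time $2^{c_0m}$ times a polynomial in the input length. This follows from the sparsification lemma of Impagliazzo et al. (2001) and the standard reduction from 3-SAT, which uses two integers per variable and per clause.

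**Proposition 2.** *Consider instances of $(P)$ with rational data of encoding length $\mathsf{size}$, one aggregator with $I$ end users, no local agent, a constant competitor's price and piecewise linear costs.*

*(a) Computing the optimal value is NP-hard, even if $I=1$ and the costs are linear.*

*(b) Under ETH, there is an absolute constant $c>0$ with the following properties. For no fixed $I$ can the optimal value be computed in time $(I+1)^{cn}\,\mathsf{size}^{O(1)}$. For no fixed $n\ge1/c$ can it be computed in time $O(\mathsf{size}^{cn})$.*

*Proof.* Take a Subset Sum instance with $nq$ integers of total sum $Y$, and let $I\ge2^q-1$. Put $\theta=1/(32Y)$. Divide the integers into $n$ groups of size $q$, and let $0=s_0^h<\dots<s_{J_h}^h$ be the distinct subset sums of group $h$. Thus $1\le J_h\le I$.

Apply Lemma 3 to each group, with a rational $C_h\in[\sqrt2\,s_{J_h}^h,\,2s_{J_h}^h]$, obtaining $G_h$, $\varepsilon_h$ and $Z_j^h$. Since $\varepsilon_h\le2(C_h-\sqrt2\,s_{J_h}^h)$, polynomially many bits suffice to ensure that

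$$\varepsilon:=\sum_h\varepsilon_h\le\theta/4 .$$

Put $\Gamma=\sum_hC_h\le2Y$. By splitting one weight into equal parts, write each $G_h$ with exactly $I$ pairs $(\omega_i^h,T_i^h)$. Let $\Lambda=\sum_{i,h}\omega_i^h$ and

$$N=\Big\lceil\max\big\{\Lambda/\min_{i,h}T_i^h,\ 4\Lambda^2/\theta\big\}\Big\rceil.$$

Define the end users by

$$w_i^0=N,\quad b_i^0=B,\qquad w_i^h=\omega_i^h,\quad t_i^h=T_i^h\quad(h\ge1).$$

Let $\bar p=3$, $c^h(y)=y$ for $h\ge1$, and

$$c^0(y)=2y+|y-(I-1)B|.$$

These costs are convex and increasing, with slopes at most $\bar p$. For $I=1$ they are linear on $y\ge0$. The construction takes time $I$ times a polynomial in $\log I$ and the input length.

Let $S=\sum_{h\ge1}(e^h-G_h(0))$ be the load removed from slot $0$. Then $e^0=IB-S$, and the profit is

$$\Pi=W_{\rm tot}+\sum_{h\ge1}(1-\delta^h)e^h-\delta^0e^0-|S-B|.$$

**Claim 1.** *If no subset sums to $B$, then every tariff has $\Pi\le W_{\rm tot}+\Gamma-\theta$.*

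*Proof.* By Lemma 2(a), $e^h\le G_h(\delta^h)$ for $h\ge1$. Choose $j_h$ as in Lemma 3(b), and put $E=\sum_{h\ge1}(e^h-C_h-s_{j_h}^h)$. The Cauchy–Schwarz inequality gives

$$\Pi\le W_{\rm tot}+\Gamma-\frac{E^2}{4\Gamma}-|S-B|.$$

If $|E|\ge1/2$, then $E^2/(4\Gamma)\ge\theta$. Otherwise we use $S=E+\varepsilon+\sum_hs_{j_h}^h$, where the last sum is an integer different from $B$. This yields $|S-B|\ge1/2-\varepsilon\ge\theta$, and the claim is proved.

**Claim 2.** *If some subset sums to $B$, then some tariff has $\Pi\ge W_{\rm tot}+\Gamma-\theta/2$.*

*Proof.* Choose $j_h$ with $\sum_hs_{j_h}^h=B$, and set $\delta^0=0$ and $\delta^h=Z_{j_h}^h\in[0,1)$. For every user, $\langle\delta\rangle\le\Lambda/N$.

Let $\hat d_i^h$ be the upper bound in Lemma 2(a), and let $\mathbf d_i$ be the candidate in Lemma 2(b). Since $\kappa_i+2\lambda_i=\langle\delta\rangle$, we have for $h\ge1$

$$\hat d_i^h-\frac{\omega_i^h\Lambda}{2N}\le d_i^h\le\hat d_i^h.$$

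Also $d_i^h\ge0$, because $\lambda_i\le\Lambda/(2N)\le T_i^h$. In slot $0$, using $\hat d_{i'}^h\ge b_{i'}^h$ for all users $i'$,

$$d_i^0=B-\sum_{h\ge1}(d_i^h-b_i^h)\ge B-\sum_{h\ge1}\big(G_h(\delta^h)-G_h(0)\big)=0 .$$

So the candidates are the actual demands.

It follows that $e^h=G_h(\delta^h)-\zeta_h$, with $\zeta_h\ge0$ and $\sum_h\zeta_h\le\Lambda^2/(2N)$, and that $S=B-\sum_h\zeta_h$. By Lemma 3(a), $(1-\delta^h)G_h(\delta^h)\ge C_h-\varepsilon_h$. Therefore

$$\Pi\ge W_{\rm tot}+\Gamma-\varepsilon-\Lambda^2/N\ge W_{\rm tot}+\Gamma-\theta/2,$$

which proves the claim.

The optimal value thus decides the Subset Sum instance. Taking $q=I=1$ proves (a).

For (b), set $c=c_0/2$. An instance with $m$ integers can be padded with copies of $B+1$.

- For fixed $I$, take $q=\lfloor\log_2(I+1)\rfloor$ and $n=\lceil m/q\rceil$. Then $(I+1)^{cn}\le2^{c_0nq}=O(2^{c_0m})$.
- For fixed $n\ge1/c$, take $q=\lceil m/n\rceil$ and $I=2^q-1$. Building and solving the instance would take time $2^{cnq}=O(2^{cm})$, up to polynomial factors.

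Both cases contradict ETH. □

Consider now convex MPCCs with a rational polyhedron $K$ and a rational quadratic objective. Convex quadratic programs can be solved exactly in polynomial time (Kozlov et al., 1980). Under ETH, therefore, for no fixed $I$ can a polynomial-time procedure turn all the above instances into such programs with the same optimal value and at most $cn\log_2(I+1)$ complementarity constraints.

## 5. A matching reformulation

### 5.1. Logarithmically many constraints per aggregator

**Proposition 3.** *Every instance of $(P)$ has an exact reformulation with a polyhedral set $K$ and at most $\sum_{a\in\mathcal A}k_a$ complementarity constraints, where*

$$k_a=n\log_2I_a+3n\log_2\min\{n,I_a\}+18n .$$

*Its objective is a concave quadratic function minus the production costs. If the consumers' data and the competitor's prices are rational, it can be built in polynomial time.*

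The proof gives a short code for the active constraints of all the end users of an aggregator. It uses the following standard consequence of Helly's theorem, see Amenta (1994) for the general principle.

**Lemma 4.** *Let finitely many closed convex sets in $\mathbb R^D$ have a nonempty intersection, with least-norm point $x^*$. Then $x^*$ is the least-norm point of the intersection of at most $D$ of them.*

*Proof of Lemma 4.* If $x^*=0$, take the empty subfamily. Otherwise, add to the family the open ball of radius $\|x^*\|$ centered at $0$. The intersection is now empty, so by Helly's theorem at most $D+1$ members already have an empty intersection. The ball is one of them, and the others form the required subfamily. □

*Proof of Proposition 3.* We begin with the local agents, for which we absorb a multiplier into the price as in Shomalzadeh et al. (2021, Lemma 2).

**Claim 1.** *The pairs (purchase, revenue) obtainable from a local agent are exactly those given by*

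$$\mathbf d\in\Delta_\ell,\qquad 0\le\nu-\frac{d^h-b^h}{w^h}\le\bar p^h\quad\forall h,\qquad\text{revenue}=\nu W-\sum_h\frac{d^h(d^h-b^h)}{w^h}.\tag{9}$$

*Proof.* Given (9), the prices $\nu-(d^h-b^h)/w^h$ are admissible and induce $\mathbf d$ with this revenue.

Conversely, let admissible prices $\mathbf p$ induce $\mathbf d$. The KKT conditions of $(P_\ell)$ give $\nu$ with $\nu-(d^h-b^h)/w^h\le p^h$, with equality where $d^h>0$. Only the lower bound in slots with $d^h=0$ remains to be checked. Some slot has $d^h>0$ and $d^h\ge b^h$, so $\nu\ge0$. In a slot with $d^h=0$, the expression equals $\nu+t^h\ge0$. This proves the claim.

Fix an aggregator, and write $I=I_a$ and $m=\min\{n,I\}$. The *pattern* of user $i$ at prices $\mathbf p$ is the pair of sets $\{h:d_i^h=0\}$ and $\{h:r_i^h=0\}$ at the solution of $(Q_i)$. Adding a constant to all prices does not change it. When discussing patterns, we therefore take $p^0=0$ and $\mathbf p\in\mathbb R^n$. A family $\sigma=(\sigma_i)_{i\in\mathcal I_a}$ of patterns is *realizable* if it occurs at some common $\mathbf p$.

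**Claim 2.** *There is a map from binary strings of a fixed length at most $k_a$ to families of patterns whose image contains every realizable family. For rational data, it is computable in time polynomial in the size of the instance.*

*Proof.* Let $\sigma$ be realizable, and let $\eta>0$. Add to (1) the following linear conditions:

- the variables $d^h,r^h$ designated by $\sigma_i$ are zero;
- every other variable $d^h$ or $r^h$ is at least $\eta$, and its multiplier is zero.

Let $K_i(\sigma_i)\subseteq\mathbb R^n$ be the projection of this polyhedron onto the prices. At every point of $K_i(\sigma_i)$, user $i$ has pattern $\sigma_i$. For small $\eta$, the sets $K_i(\sigma_i)$ have a common point. By Lemma 4, there is a set $\mathcal B$ of $m$ users such that the least-norm point $\mathbf p^*$ of $\bigcap_{i\in\mathcal B}K_i(\sigma_i)$ lies in every $K_i(\sigma_i)$. Hence $\mathcal B$ and $(\sigma_i)_{i\in\mathcal B}$ determine $\sigma$: one computes $\mathbf p^*$ and solves every $(Q_i)$ there. Listing $\mathcal B$ takes at most $n\log_2I+n$ bits.

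It remains to encode $(\sigma_i)_{i\in\mathcal B}$. Take prices realizing $\sigma$, with associated multipliers. By (3), these patterns are determined by the signs of the pairwise differences of

$$0,\qquad t_i^h-\lambda_i,\qquad\tfrac12(t_i^h+\nu_i-p^h)\qquad(i\in\mathcal B,\ h\in H).$$

Indeed, $d_i^h=0$ exactly when the first term is maximal, and $r_i^h=0$ exactly when the second is. The differences are $3m(n+1)\le6mn$ affine functions $\phi$ of $(\mathbf p,(\lambda_i,\nu_i)_{i\in\mathcal B})$, a vector of dimension $n+2m\le3n$.

According to its sign, associate with each $\phi$ the condition $\phi\ge\eta$, $\phi=0$ or $\phi\le-\eta$. For small $\eta$, these conditions are compatible. By Lemma 4, at most $3n$ of them have a least-norm solution that satisfies them all. All the signs can be read off at that point.

We must therefore specify at most $3n$ entries in a list of at most $18mn$ possible conditions. Cut the list into $3n$ blocks of length at most $6m$. Record in unary the number of entries selected in each block, and then their positions within the blocks. This takes at most

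$$6n+3n\lceil\log_2(6m)\rceil\le3n\log_2m+17n$$

bits. The total is at most $k_a$. Shorter codes are padded, and strings on which the decoding fails are sent to an arbitrary fixed family.

Only finitely many linear systems occur above, so one value of $\eta$ works for all of them. For rational data, the largest feasible $\eta\le1$ in each system is the positive value of a linear program of polynomial size. By Cramer's rule, we may thus take $\eta=2^{-\pi}$, where $\pi$ is a fixed polynomial in the size of the instance. Decoding then consists of $I+2$ convex quadratic programs of polynomial size, and the claim is proved.

We next impose the decoded patterns by linear constraints, using the classical simulation of circuits by linear programs, see Yannakakis (1991). The map of Claim 2 is computed by a circuit of NAND gates. For rational data, the usual conversion of polynomial-time algorithms into circuits builds it in polynomial time.

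Represent each input by a variable $u\in[0,1]$ with $u(1-u)=0$. These are the only complementarity constraints. Represent a gate with inputs $u,u'$ by a continuous variable $g$ satisfying

$$g\ge1-u,\qquad g\ge1-u',\qquad g\le2-u-u',\qquad g\le1 .$$

By induction, every gate takes its Boolean value. Let the outputs $y_i^h$ and $\hat y_i^h$ be $0$ exactly when the decoded pattern prescribes $d_i^h=0$ and $r_i^h=0$, respectively. Impose $0\le\mathbf p_a\le\bar{\mathbf p}_a$, the system (1) for every $i\in\mathcal I_a$, and

$$d_i^h\le M_iy_i^h,\quad\rho_i^h\le M_i(1-y_i^h),\quad r_i^h\le M_i\hat y_i^h,\quad\mu_i^h\le M_i(1-\hat y_i^h).\tag{10}$$

Here $M_i=W_i+\max_h\bar p_a^h+4U_i$, with $U_i=\max_hW_i/w_i^h$.

These bounds are valid for every solution of (1)–(2) with admissible prices. The quantities $d^h/w^h$, $t^h$, $\mu^h$ and $\lambda$ lie in $[0,U_i]$, so $r^h\le2U_i$. Moreover $\nu+\rho^h\in[-2U_i,\ \max_h\bar p_a^h+2U_i]$, and some $\rho^h$ vanishes, so all $\rho^h\le M_i$.

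Constraints (10) imply (2). Conversely, by Claim 2, every solution of (1)–(2) with admissible prices extends to a feasible point. Add the constraints (9) for the local agents, and maximize the sum of the revenue expressions in (4) and (9) minus the production costs. This objective is concave, and the attainable pairs (purchase profile, objective value) are exactly those of $(P)$. □

### 5.2. Lower versus upper bounds

Since $k_a\le22n\log_2(I_a+1)$, Propositions 1 and 3 agree within an absolute constant for all parameters. For one aggregator, their ratio tends to $1$ when $\log I/\log(n+1)\to\infty$.

The objective in Proposition 3 is strictly concave in the demands, so each binary string yields at most one optimal purchase profile. For fixed $n$ and one aggregator, the largest possible number of optimal purchase profiles is therefore $\Theta(I^n)$. The exponent in Proposition 1 cannot be increased.

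With rational data and convex quadratic or piecewise linear costs, enumerating the strings solves $(P)$ globally in time $\prod_a(I_a+1)^{22n}\,\mathsf{size}^{O(1)}$. Under ETH, Proposition 2 shows that the exponent has the right order for one aggregator. With linear costs, the problem separates and the product becomes a sum. It is then polynomial for any fixed number of time slots, however many actors there are.

A shorter code exists when $I_a=1$. One records the position of $\lambda$ among the numbers $t^h$, for which there are at most $2|H|+1$ possibilities, and one bit per slot. This suffices because $t^h>\lambda$ forces $d^h>0$, $t^h<\lambda$ forces $r^h>0$, and $t^h=\lambda$ makes $d^h$ and $r^h$ vanish together.

Aussel et al. illustrate the size of their model with 24 slots, ten local agents and ten aggregators with one end user each. For these dimensions, the counts are as follows.

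| | Complementarity constraints |
|---|---|
| KKT conditions of the problems $(Q_i)$ and $(P_\ell)$ | 720 |
| Reformulation with the shorter code | 300 |
| Worst-case lower bound for any exact reformulation | 230 |

## 6. Conclusion

In the competitive revisited optimistic model, all the unavoidable nonconvexity comes from the aggregators. With $n+1$ time slots, an aggregator with $I$ end users can create $(I+1)^n$ isolated best responses. It accounts for $\Theta(n\log(I+1))$ complementarity constraints in the worst case, while a local agent accounts for none.

The reformulation of Section 5 shows that the lower bounds are tight, but it has many continuous variables, and we make no claim about its numerical performance. It does not cover the noncompetitive case or the semi-optimistic problem with several ILAs. Two further questions remain open: whether the term $3n\log_2\min\{n,I\}$ can be replaced by $O(n)$, and whether the problem with one end user is strongly NP-hard.
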